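\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,natbib,algorithm,algorithmic,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\Real{\mathbb{R}}
\def\Exp{\mathbb{E}}
\def\Bcal{\mathcal{B}}
\def\Dcal{\mathcal{D}}
\def\Ecal{\mathcal{E}}
\def\Fcal{\mathcal{F}}
\def\Ical{\mathcal{I}}
\def\Pcal{\mathcal{P}}
\def\Rcal{\mathcal{R}}
\def\Vcal{\mathcal{V}}
\def\Xcal{\mathcal{X}}
\def\Ycal{\mathcal{Y}}
\def\Reg{\mathrm{Reg}}
\def\ee{\mathrm{e}}
\def\defin{\triangleq}

\title{Minimax regret and multiscale dual updates\\ for non-additive long-term constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online optimization in the 1-lookahead setting, with a convex penalty on the average constraint residual and no stochastic assumption. We determine the minimax regret exactly, for every Lipschitz penalty and every class of comparator residuals. Up to $O(1/\sqrt T)$, it is always attained by dual descent towards a consumption target computed from the past dual variables. We then give an explicit target built from $\log_2T$ moving averages. Its regret is a sum, over time scales, of the fluctuations of the comparator's residuals, and this sum is the minimax rate for every profile of fluctuations. Suppose in particular that the residuals of the offline optimum accumulate no faster than a random walk, the rewards being adversarial. The optimal rate is then $\Theta(\log T/\sqrt T)$. Earlier deterministic bounds give $T^{-1/4}$, and we prove that plain dual descent suffers $\Omega(T^{-1/3})$ with every constant step size. For smooth penalties, the bound improves from $O(\log T/\sqrt T)$ to $O(\log^3T/T)$.
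\end{abstract}

\section{Introduction}

In an online allocation game, a request arrives in each round $t\in\{1,\dots,T\}$. The player sees it, chooses an action $x_t\in\Xcal_t$, and collects a reward $f_t(x_t)$. The action leaves a \emph{residual} $A_tx_t-b_t\in\Real^m$, such as the gap between what $m$ advertising campaigns spend and their per-round budgets. \citet{JHCA} proposed to score the player by the average reward minus a convex penalty on the average residual, and to measure regret against the best sequence of actions in hindsight. This regret cannot vanish on all instances, because the player cannot tell whether to spend now or to save for better requests. The question is how much regularity is needed, and which algorithm exploits it.

One answer is stochastic. For i.i.d.\ requests, gradient methods on the dual variables have regret $O(1/\sqrt T)$ \citep{AD,BLM21}, and there are extensions to ergodic and periodic requests \citep{BLM23}. These analyses rely on the next request being nearly independent of the current dual variable.

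A second answer restricts only the residuals of the comparator. \citet{JHCA} use the largest deviation $M$ of the cumulative residual from a straight line. They obtain $O((1+M)/\sqrt T)$ for Lipschitz penalties, which becomes $O(\sqrt{(1+M)/T})$ if the step size is tuned to $M$, and $O((1+M)\log T/T)$ for smooth penalties. Conditions on windows and on peak backlogs appear in network control \citep{Neely,LM}. For bandits with one budget, \citet{Braverman} pay $O(\sqrt D/T)$ on top of the cost of learning, where $D$ is an earth mover's distance to paced spending. They also prove a matching lower bound for window benchmarks, using rewards that follow a random walk.

The two answers are far apart on the test case that \citet{JHCA} put forward, where the optimal residuals look like independent noise. There $M\approx T^{1/2}$ and the distance to uniform spending is $D\approx T^{3/2}$, so both tuned bounds give $T^{-1/4}$. Is the stochastic rate due to independence, or only to the regularity of the optimal path? We show that regularity suffices, up to exactly one logarithm, provided that the algorithm is changed.

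Our approach uses several known ideas. Dual descent towards a consumption plan fixed in advance is studied by \citet{JLZ} and \citet{BKK}, and dual updates with memory by \citet{BLMS}. Our plan reacts to the dual variables like a market maker who profits from oscillating prices \citep{CK}, with a stake that grows as in coin betting \citep{OP}. Estimating the integral of one rough path against another scale by scale is classical \citep{CKR}. Minimax duality describes optimal regret in the 0-lookahead setting \citep{AABR,RST}, and turns martingale inequalities into pathwise ones \citep{BN}. \citet{KMPS} combine it with the posterior mean of the offline optimum to prove competitive ratios, and one half of our exact formula follows their route.

\paragraph{Contributions.}
We give an efficient primal-dual algorithm whose regret against \emph{every} comparator is controlled by the fluctuations of that comparator's residuals at the dyadic time scales (Theorem~\ref{thm:main}). It needs neither concave rewards nor prior knowledge of these fluctuations. We then express the minimax regret against an arbitrary class of residual paths as a supremum over martingales, and show that dual descent with a suitable target is near-optimal for every class (Theorem~\ref{thm:exact}). Finally, we prove matching lower bounds (Theorem~\ref{thm:lower}), and a polynomial gap for dual descent without a target (Theorem~\ref{thm:plain}). Table~\ref{tab} summarizes the test case above.

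\begin{table}[h]
\centering
\begin{tabular}{lcc}
 & Lipschitz penalty & Smooth penalty\\ \hline
\citet{JHCA} & $O(1)$ & $O(\log T/\sqrt T)$\\
Their analysis, with a step size tuned to $M$ & $O(T^{-1/4})$ & \\
Dual descent, any constant step size (Theorem~\ref{thm:plain}) & $\Omega(T^{-1/3})$ & \\
Minimax rate, attained by Algorithm~\ref{alg} & $\Theta(\log T/\sqrt T)$ & $\Theta(\log^3T/T)$
\end{tabular}
\caption{Regret against residual paths in the class $\Dcal_{1/2}$ defined in Section~\ref{sec:problem}.}\label{tab}
\end{table}

\section{Problem statement}\label{sec:problem}

An \emph{instance} is a sequence of requests $(f_t,\Xcal_t,A_t,b_t)$, where $\Xcal_t$ lies in a finite-dimensional space. An online algorithm chooses $\hat x_t\in\Xcal_t$ as a function of the first $t$ requests. The objective, and the regret against a comparator $x\in\prod_t\Xcal_t$, are
\[
\Pcal(x)\defin\frac1T\sum_{t=1}^Tf_t(x_t)-\Ecal\Big(\frac1T\sum_{t=1}^T(A_tx_t-b_t)\Big),
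\qquad \Reg(x)\defin\Pcal(x)-\Pcal(\hat x).
\]
Taking for $x$ a maximizer of $\Pcal$ gives the dynamic regret of \citet{JHCA}. We write $y_t\defin A_tx_t-b_t$ for the residuals of the comparator, $e_t\defin A_t\hat x_t-b_t$ for those of the algorithm, and $\bar y,\bar e$ for their averages. Norms are Euclidean, and $\Bcal_r$ is the centered ball of radius $r$ in $\Real^m$. We assume throughout:

\textbf{(A1)} The penalty $\Ecal:\Real^m\to\Real$ is convex and $R$-Lipschitz. Its conjugate $\Ecal^\star$ therefore has a domain $\Lambda\subseteq\Bcal_R$.

\textbf{(A2)} Each $\Xcal_t$ is nonempty and compact, $f_t:\Xcal_t\to\Real$ is upper semicontinuous, and $\|A_tx-b_t\|\le G$ on $\Xcal_t$.

\noindent An instance is \emph{convex} if, in addition, each $\Xcal_t$ is convex and each $f_t$ is concave.

We take $T=2^J$ with $J\ge1$. For each \emph{level} $j\in\{0,\dots,J-1\}$, let $\Ical_j$ be the partition of $\{1,\dots,T\}$ into intervals of length $2^{j+1}$. For such an interval $I$, with first half $I^-$ and second half $I^+$, define
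\[
d_I(y)\defin\sum_{t\in I^-}y_t-\sum_{t\in I^+}y_t,\qquad
\psi_I(y)\defin\tfrac12\|d_I(y)\|,\qquad
W_j(y)\defin\Big(\sum_{I\in\Ical_j}\psi_I(y)^2\Big)^{1/2}.
\]
Thus $\psi_I$ is the distance, at the middle of $I$, between the cumulative residual and its chord over $I$. Our goal is a bound of the form
\begin{equation}\label{eq:informal}
\Reg(x)\lesssim\frac{RG}{\sqrt T}+\frac RT\sum_{j=0}^{J-1}W_j(y).
\end{equation}
The first term is the usual cost of learning the dual variable. The second adds up the fluctuations of the comparator, in $\ell_2$ within a level and in $\ell_1$ across levels.

To discuss optimality, let $\Ycal\subseteq\Bcal_G^T$ be a nonempty class of paths. The \emph{minimax regret} $\Vcal(\Ycal)$ is the infimum, over algorithms, of the supremum of $\Reg(x)$ over convex instances and comparators with $y\in\Ycal$. We define $\Vcal^\star(\Ycal)\le\Vcal(\Ycal)$ in the same way, with the further requirement that $x$ maximize $\Pcal$. It is enough to consider deterministic algorithms: on a fixed convex instance, replacing random actions by their expectations does not increase the expected regret. Two families of classes will be used:
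\[
\Ycal_\rho\defin\{y\in\Bcal_G^T: W_j(y)\le\rho_j\ \text{for all }j\},\qquad
\Dcal_H\defin\{y\in\Bcal_G^T:\psi_I(y)\le G\,2^{jH}\ \text{for all }j,\ I\in\Ical_j\}.
\]
A path in $\Bcal_G^T$ belongs to $\Dcal_H$ whenever $\|\sum_{t\in B}(y_t-\bar y)\|\le G|B|^H$ for all intervals $B$. The exponent $H=1/2$ is that of a random walk, and larger exponents describe long-range dependence.

\section{Analysis}

This section presents the algorithm and the four lemmas behind~(\ref{eq:informal}). All proofs are in the Appendix.

\subsection{Linearization and dual updates with a target}

Algorithm~\ref{alg} keeps a dual variable $\lambda_t\in\Lambda$, which we call the price, and best-responds to it. For each level it also keeps a moving average $a_t^j$ of the past prices, with a memory of about $2^j$ rounds. When the price exceeds this average, the level proposes a positive target $z_t^j$, scaled by a \emph{stake} $c_t^j$. The price then reacts to the difference between the residual and the total target. With zero stakes, this is a proximal form of Algorithm~1 of \citet{JHCA}. The targets cost $O(m\log T)$ operations per round.

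\begin{algorithm}[t]
\caption{Online saddle point optimization with a multiscale target}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} Rules for the step sizes $\eta_t$ and the stakes $c_t^j$
\STATE Take $\lambda_1\in\partial\Ecal(0)$, and $a_1^j=\lambda_1$ for all $j$
\FOR{$t=1$ {\bfseries to} $T$}
\STATE Receive the request and play $\hat x_t\in\arg\max_{x\in\Xcal_t}\{f_t(x)-\lambda_t^\top(A_tx-b_t)\}$
\STATE For all $j$, set $u_t^j=\lambda_t-a_t^j$ and $n_t^j=\min\{t,2^j\}$
\STATE For all $j$, set $a_{t+1}^j=a_t^j+u_t^j/n_t^j$ and $z_t^j=c_t^j\,u_t^j/n_t^j$
\STATE Set $g_t=e_t-\sum_jz_t^j$
\STATE Update $\lambda_{t+1}=\arg\min_\lambda\{\Ecal^\star(\lambda)-\lambda^\top g_t+\frac1{2\eta_t}\|\lambda-\lambda_t\|^2\}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

We split the comparator across the same levels. For $I\in\Ical_j$, let $y_t^j$ equal $d_I(y)/|I|$ on $I^-$ and $-d_I(y)/|I|$ on $I^+$. The expansion of $y$ in the Haar basis reads $y_t-\bar y=\sum_jy_t^j$.

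\begin{lemma}\label{lem:split}
Let $\mu\in\partial\Ecal(\bar e)$ and $\Rcal\defin\sum_t[(\mu-\lambda_t)^\top g_t+\Ecal^\star(\lambda_t)-\Ecal^\star(\mu)]$. For every comparator,
\[
T\,\Reg(x)\le\Rcal+\sum_j\Big[\sum_t\lambda_t^\top y_t^j-\sum_t(\lambda_t-\mu)^\top z_t^j\Big].
\]
\end{lemma}

The term $\Rcal$ is a static regret. It obeys the standard bound for composite updates \citep{Duchi}.

\begin{lemma}\label{lem:dual}
If $\Ecal^\star$ is $\kappa$-strongly convex, with $\kappa\ge0$, then
\[
\Rcal\le\sum_{t=1}^T\frac{\eta_t}2\|g_t\|^2+\frac{\|\lambda_1-\mu\|^2}{2\eta_1}
+\frac12\sum_{t=2}^T\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}-\kappa\Big)\|\lambda_t-\mu\|^2 .
\]
\end{lemma}

\subsection{Controlling the oscillations of the dual variables}

The sum $\sum_t\lambda_t^\top y_t^j$ is what the comparator earns by moving consumption from cheap to expensive rounds at level $j$. The analyses of \citet{JHCA} and \citet{Braverman} limit such earnings by making the price move slowly. We let the price oscillate, and make the algorithm profit from the same oscillations. The first step is that the comparator earns nothing at a level unless the price departs from the corresponding average.

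\begin{lemma}\label{lem:comp}
Fix a level $j$ and let $n=2^j$. There are vectors $h_t$, with $h_t=0$ for $t\le n$, such that
\[
\sum_t\lambda_t^\top y_t^j=\sum_th_t^\top u_t^j
\qquad\text{and}\qquad
\sum_{t\in I}\|h_t\|^2\le\frac{8\,\psi_I(y)^2}{3n}\quad\text{for all }I\in\Ical_j.
\]
\end{lemma}

These earnings are linear in the departures $u_t^j$, whereas those of the target are quadratic.

\begin{lemma}\label{lem:gain}
If $0=c_0^j\le c_1^j\le\dots\le c_T^j$, then for every $\mu\in\Real^m$,
\[
\sum_t(\lambda_t-\mu)^\top z_t^j\ge\frac12\sum_tc_t^j\frac{\|u_t^j\|^2}{n_t^j}-\frac12\sum_t(c_t^j-c_{t-1}^j)\|a_t^j-\mu\|^2 .
\]
\end{lemma}

\subsection{Choosing the stakes}

By Lemma~\ref{lem:gain}, a stake is paid for only when it is raised. For a Lipschitz penalty, each level finances its raises by reinvesting part of its earnings. Given any $\rho_0,\dots,\rho_{J-1}>0$, we use
\begin{equation}\label{eq:tuneL}
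c_1^j=\frac{\rho_j}R,\qquad
c_{t+1}^j=c_t^j\Big(1+\frac{\|u_t^j\|^2}{36R^2n_t^j}\Big),\qquad
\eta_t=\frac{\sqrt2\,R}{\big(G^2+\sum_{s\le t}\|g_s\|^2\big)^{1/2}},
\end{equation}
where the step size is of the self-confident type \citep{ACG}. Suppose now that

\textbf{(A3)} The gradient of $\Ecal$ is $L$-Lipschitz.

\noindent Then the strong convexity of $\Ecal^\star$ pays for a steady raise, and we use
\begin{equation}\label{eq:tuneS}
c_t^j=\frac t{12LJ},\qquad\eta_t=\frac{2L}t .
\end{equation}

\subsection{Main results and discussion}

\begin{theorem}\label{thm:main}
Assume \textbf{(A1)}--\textbf{(A2)}. The following bounds hold for Algorithm~\ref{alg} on every instance, simultaneously for all comparators $x$, and in particular for every offline optimum.

(a) With the choice~(\ref{eq:tuneL}),
\[
\Reg(x)\le\frac{4RG}{\sqrt T}+\frac RT\sum_{j=0}^{J-1}\Big[18\rho_j+11\,W_j(y)\sqrt{\ln\big(\ee+W_j(y)/\rho_j\big)}\Big].
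\]

(b) Under \textbf{(A3)}, with the choice~(\ref{eq:tuneS}),
\[
\Reg(x)\le\frac{3LG^2\ln(\ee T)}T+\frac{48LJ}T\sum_{j=0}^{J-1}\sum_{I\in\Ical_j}\frac{\psi_I(y)^2}{\max I}.
\]
\end{theorem}

When $\rho_j$ is of the order of $W_j(y)$, part~(a) is the bound~(\ref{eq:informal}). The next statement treats random residuals. It uses only their second moments, and allows any dependence between them and the requests, past or future.

\begin{corollary}\label{cor:random}
Let the instance and the comparator be random. Suppose that, for some $\nu\in\Real^m$ and $\sigma>0$, we have $\Exp\|\sum_{t\in B}(y_t-\nu)\|^2\le\sigma^2|B|^{2H}$ for all intervals $B$. Then~(\ref{eq:tuneL}) with $\rho_j=\sigma\sqrt T\,2^{j(H-1/2)}$ gives
\[
\Exp\,\Reg(x)\le\frac R{\sqrt T}\Big(4G+29\sigma\sum_{j=0}^{J-1}2^{j(H-1/2)}\Big).
\]
This is $O(\log T/\sqrt T)$ for $H=1/2$ and $O(T^{H-1})$ for $H>1/2$. If $H=1/2$ and \textbf{(A3)} holds, then~(\ref{eq:tuneS}) gives $\Exp\,\Reg(x)\le L(3G^2+24\sigma^2J^2)\ln(\ee T)/T$.
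\end{corollary}

\textbf{No prior knowledge:} We always have $W_j\le GT$. The choice $\rho_j=G\sqrt T/J$ therefore yields~(\ref{eq:informal}) for all comparators at once, with an extra factor $O(\sqrt{\log T})$ on the second term. The result can be stated without reference to dyadic intervals. Let
\[
V(y)^2\defin\max\sum_B\Big\|\sum_{t\in B}(y_t-\bar y)\Big\|^2,
\]
the maximum being over partitions of the rounds into intervals $B$. Then $W_j\le V/\sqrt2$, so the regret is $O(RG/\sqrt T+RV(y)\log^{3/2}T/T)$.

\textbf{Comparison with the maximal deviation:} Let $M=\max_t\|\sum_{s\le t}(y_s-\bar y)\|$. Since $\psi_I\le\min\{2^jG,2M\}$ on $\Ical_j$, summing two geometric series gives $\sum_jW_j\le7\sqrt{GMT}$. Hence~(\ref{eq:informal}) contains the tuned bound of the introduction. In terms of $M$ alone, part~(b) is $O(LG(G+M\log T)\log T/T)$, which is one logarithm weaker than the smooth bound of \citet{JHCA}.

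\textbf{Unknown constraint matrices:} If $A_t$ is revealed after the action, one can best-respond with an estimate $\hat A_t$ and update with the true residual. As in Lemma~A of \citet{JHCA}, Lemma~\ref{lem:split} acquires the term $\sum_t\lambda_t^\top(\hat A_t-A_t)(x_t-\hat x_t)$, and the rest of the proof is unchanged. If the actions have norm at most $R_x$, both bounds grow by at most $\frac{2RR_x}T\sum_t\|\hat A_t-A_t\|_{\rm op}$.

\section{Minimax guarantees}

\subsection{Exact regret and universality of dual descent}

We first solve the game for an arbitrary class. Rewards whose slopes form a martingale turn out to be the only obstacle, and the choice of a target is essentially the only design decision.

\begin{theorem}\label{thm:exact}
Assume \textbf{(A1)}--\textbf{(A2)}, and let $\Ycal\subseteq\Bcal_G^T$ be nonempty.

(a) With the supremum taken over finitely supported martingales $(\lambda_1,\dots,\lambda_T)$ with values in $\Lambda$,
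\[
\Vcal(\Ycal)=\sup_\lambda\ \Exp\Big[\sup_{y\in\Ycal}\Big\{\frac1T\sum_t\lambda_t^\top y_t-\Ecal(\bar y)\Big\}-\Ecal^\star(\lambda_T)\Big].
\]

(b) There are maps $\xi_t:\Bcal_R^t\to\Bcal_G$ with the following property. Best-respond to the prices
\[
\lambda_1=0,\qquad\lambda_{t+1}=\Pi_{\Bcal_R}\Big[\lambda_t+\frac R{2G\sqrt T}\big(e_t-\xi_t(\lambda_1,\dots,\lambda_t)\big)\Big],
\]
where $\Pi$ is the Euclidean projection. Then $\Reg(x)\le\Vcal(\Ycal)+2RG/\sqrt T$ on every instance, convex or not, for every comparator with $y\in\Ycal$.
\end{theorem}

The prices in~(b) are fixed before the request arrives and depend only on past residuals. No other use of the requests improves the worst-case guarantee by more than $2RG/\sqrt T$. \citet{JHCA} conjectured that concavity could be dropped from their result. Part~(b) shows that dropping it costs at most $2RG/\sqrt T$ in minimax regret, whatever the class. The maps $\xi_t$ come from a compactness argument, and we do not claim that they can be computed efficiently in general.

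\subsection{Matching lower bounds}

Every path in $\Bcal_G^T$ satisfies $W_j\le G\sqrt{2^{j-1}T}$, so part~(a) below loses nothing by capping $\rho_j$ at this value.

\begin{theorem}\label{thm:lower}
(a) Let $\Ecal=R\|\cdot\|$ and $m\ge1$. For every profile with $0<\rho_j\le G\sqrt{2^{j-1}T}$,
\[
\frac R{100\,T}\sum_j\rho_j\le\Vcal(\Ycal_\rho)\le\frac RT\sum_j\rho_j .
\]

(b) Let $\Ecal=R\|\cdot\|$ and $m\ge2$. As $T\to\infty$, both $\Vcal(\Dcal_H)$ and $\Vcal^\star(\Dcal_H)$ are $\Theta(RG\log T/\sqrt T)$ if $H=1/2$, and $\Theta(RG\,T^{H-1})$ for fixed $H\in(1/2,1]$.

(c) Let $\Ecal$ be the Huber penalty that equals $\frac L2\|\cdot\|^2$ on $\Bcal_G$, and $m\ge1$. Then $\Vcal(\Dcal_{1/2})=\Theta(LG^2\log^3T/T)$.
\end{theorem}

Algorithm~\ref{alg} attains the rates in~(b) and~(c), and the rate in~(a) up to the additive term $4RG/\sqrt T$. Part~(b) holds against the offline optimum itself, so the logarithm that separates it from the i.i.d.\ rate cannot be removed. Parts~(a) and~(c) concern the best comparator in the class, and we do not claim them for $\Vcal^\star$.

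\subsection{Dual descent without a target}

Call an algorithm \emph{plain} if it is deterministic and best-responds to a positive multiple of $Q_t$, where $Q_1=0$ and $Q_{t+1}=\zeta_t(Q_t+e_t)$. The factors $\zeta_t\in(0,1]$ may depend on the history. For $\Ecal=R\|\cdot\|$, this covers Algorithm~1 of \citet{JHCA} started at zero with any constant step size. It also covers Euclidean dual averaging with any schedule.

\begin{theorem}\label{thm:plain}
Let $\Ecal=R\|\cdot\|$, $m=2$, and let $T$ exceed an absolute constant. For every plain algorithm, there is a convex instance with an offline optimum $x$ such that $y\in\Dcal_{1/2}$ and $\Reg(x)\ge RG\,T^{-1/3}/60$.
\end{theorem}

\section{Appendix: Proofs}

When a level $j$ is fixed, we write $n=2^j$ and drop the superscript $j$ from $a_t,u_t,n_t,z_t,c_t$.

\subsection{Proof of Lemma~\ref{lem:split}}
\begin{proof}
The choice of $\hat x_t$ gives $f_t(x_t)-f_t(\hat x_t)\le\lambda_t^\top(y_t-e_t)$. The Fenchel--Young inequality gives $-\Ecal(\bar y)\le\Ecal^\star(\lambda_t)-\lambda_t^\top\bar y$. The choice of $\mu$ gives $\Ecal(\bar e)=\mu^\top\bar e-\Ecal^\star(\mu)$. Summing the three relations over $t$,
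\[
T\,\Reg(x)\le\sum_t\lambda_t^\top(y_t-\bar y)+\sum_t\big[(\mu-\lambda_t)^\top e_t+\Ecal^\star(\lambda_t)-\Ecal^\star(\mu)\big].
\]
Now substitute $e_t=g_t+\sum_jz_t^j$ and $y_t-\bar y=\sum_jy_t^j$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:dual}}
\begin{proof}
The function minimized by $\lambda_{t+1}$ is $(\kappa+1/\eta_t)$-strongly convex. Compare its values at $\lambda_{t+1}$ and at $\mu$, and use $(\lambda_{t+1}-\lambda_t)^\top g_t-\frac1{2\eta_t}\|\lambda_{t+1}-\lambda_t\|^2\le\frac{\eta_t}2\|g_t\|^2$. This gives
\[
(\mu-\lambda_t)^\top g_t+\Ecal^\star(\lambda_{t+1})-\Ecal^\star(\mu)
\le\frac{\eta_t}2\|g_t\|^2+\frac{\|\lambda_t-\mu\|^2}{2\eta_t}-\Big(\frac1{\eta_t}+\kappa\Big)\frac{\|\lambda_{t+1}-\mu\|^2}2 .
\]
Sum over $t$. Since $\lambda_1\in\partial\Ecal(0)$ minimizes $\Ecal^\star$, we have $\sum_t\Ecal^\star(\lambda_t)\le\sum_t\Ecal^\star(\lambda_{t+1})$.
\end{proof}

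\subsection{Proof of Lemma~\ref{lem:comp}}
\begin{proof}
Let $S_t=\sum_{s\le t}y_s^j$, which vanishes at the end of each $I\in\Ical_j$. Summation by parts gives
\[
\sum_ta_t^\top y_t^j=-\sum_tS_t^\top(a_{t+1}-a_t)=-\sum_tS_t^\top u_t/n_t .
\]
Since $\lambda_t=a_t+u_t$, the identity holds with $h_t=y_t^j-S_t/n_t$. For $t\le n$ we have $S_t=t\,y_t^j$ and $n_t=t$, so $h_t=0$. For $t>n$ in $I$, put $v=d_I(y)/(2n)$. Then $h_t=(1-i/n)v$ at the $i$-th round of $I^-$, and $h_t=-(2-i/n)v$ at the $i$-th round of $I^+$. Hence
\[
\sum_{t\in I}\|h_t\|^2\le n\|v\|^2\int_0^1\big[(1-s)^2+(2-s)^2\big]ds=\frac83n\|v\|^2=\frac{8\psi_I^2}{3n}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gain}}
\begin{proof}
Let $\alpha_t=\|a_t-\mu\|^2$. From $a_{t+1}-a_t=u_t/n_t$ and $n_t\ge1$,
\[
(\lambda_t-\mu)^\top\frac{u_t}{n_t}=\frac{\|u_t\|^2}{n_t}-\frac{\|u_t\|^2}{2n_t^2}+\frac{\alpha_{t+1}-\alpha_t}2
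\ge\frac{\|u_t\|^2}{2n_t}+\frac{\alpha_{t+1}-\alpha_t}2 .
\]
Multiply by $c_t$, sum, and use $\sum_tc_t(\alpha_{t+1}-\alpha_t)=c_T\alpha_{T+1}-\sum_t(c_t-c_{t-1})\alpha_t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}[Proof of (a)]
Let $\Sigma_t=G^2+\sum_{s\le t}\|g_s\|^2$, so that $\sum_t\|g_t\|^2/\sqrt{\Sigma_t}\le2\sqrt{\Sigma_T}$. The prices, their averages and $\mu$ all lie in $\Bcal_R$. Lemma~\ref{lem:dual} with $\kappa=0$, followed by Minkowski's inequality and $8(T+1)\le16T$, gives
\[
\Rcal\le\sum_t\frac{\eta_t}2\|g_t\|^2+\frac{2R^2}{\eta_T}\le2\sqrt2R\sqrt{\Sigma_T}
\le4RG\sqrt T+\sum_j2\sqrt2R\Big(\sum_t\|z_t^j\|^2\Big)^{1/2}.
\]
Fix a level, and write $\rho=\rho_j$, $W=W_j(y)$ and $r=c_{T+1}/c_1\ge1$. Put $q_t=\|u_t\|^2/(4R^2n_t)\in[0,1]$, so that $c_tq_t=9(c_{t+1}-c_t)$. The level contributes three terms to Lemma~\ref{lem:split}.

First,
\[
\sum_t\|z_t\|^2\le4R^2\sum_tc_t^2q_t=36R^2\sum_tc_t(c_{t+1}-c_t)\le18R^2c_{T+1}^2,
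\]
so its share of $\Rcal$ is at most $12R^2c_{T+1}=12R\rho r$. Second, Lemma~\ref{lem:gain} gives
\[
\sum_t(\lambda_t-\mu)^\top z_t\ge2R^2\sum_tc_tq_t-2R^2c_T\ge16R\rho r-18R\rho .
\]
Third, $\ln r=\sum_t\ln(1+q_t/9)\ge\sum_tq_t/10$. By Lemma~\ref{lem:comp} and the Cauchy--Schwarz inequality,
\[
\sum_t\lambda_t^\top y_t^j\le\Big(\frac83W^2\cdot4R^2\sum_tq_t\Big)^{1/2}\le11RW\sqrt{\ln r}.
\]
The level therefore contributes at most $R[11W\sqrt{\ln r}-4\rho r+18\rho]$.

Let $r_0=\ee+W/\rho$. If $r\ge r_0$, then $\sqrt{\ln r}-\sqrt{\ln r_0}\le\frac12\ln(r/r_0)\le r/(2\ee r_0)$. The resulting bound on $\sqrt{\ln r}$ is trivial if $r<r_0$. Since $11W/(2\ee r_0)\le4\rho$, the contribution is at most $R[11W\sqrt{\ln r_0}+18\rho]$.
\end{proof}

\noindent\emph{Other horizons.} If $2^{J-1}<T<2^J$, define $W_j$ after padding $(y_t-\bar y)$ with zeros, and apply Lemma~\ref{lem:comp} with $\lambda_t=\lambda_T$ for $t>T$. In the added rounds $u_{t+1}=(1-1/n)u_t$, so they increase $\sum_tq_t$ by at most $1$ in the third step. Part~(a) then holds with $15$ in place of $11$.

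\begin{proof}[Proof of (b)]
Let $\gamma=1/(12LJ)$ and $\ell_t=\|\lambda_t-\mu\|^2$. Here $\Ecal^\star$ is $1/L$-strongly convex, and $\ell_1=\|\nabla\Ecal(0)-\nabla\Ecal(\bar e)\|^2\le L^2G^2$. Lemma~\ref{lem:dual} and the bound $\|g_t\|^2\le2G^2+2J\sum_j\|z_t^j\|^2$ give
\[
\Rcal\le\sum_t\frac Lt\|g_t\|^2+\frac{\ell_1}{2L}-\frac1{4L}\sum_t\ell_t
\le3LG^2\ln(\ee T)+\frac\gamma6\sum_{j,t}\frac{t\|u_t^j\|^2}{n_t^j}-\frac1{4L}\sum_t\ell_t .
\]
By Lemma~\ref{lem:gain} and Lemma~\ref{lem:hardy} below, each level satisfies
\[
\sum_t(\lambda_t-\mu)^\top z_t\ge\frac\gamma2\sum_t\frac{t\|u_t\|^2}{n_t}-3\gamma\sum_t\ell_t .
\]
As $3\gamma J=1/(4L)$, the terms in $\ell_t$ cancel in Lemma~\ref{lem:split}. By Lemma~\ref{lem:comp}, what remains of level $j$ is at most
\[
\sum_{t>n}\Big[h_t^\top u_t-\frac{\gamma t}{3n}\|u_t\|^2\Big]\le\sum_{t>n}\frac{3n\|h_t\|^2}{4\gamma t}\le\frac4\gamma\sum_{I\in\Ical_j}\frac{\psi_I^2}{\max I}.
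\]
The last step uses that $t\ge\frac12\max I$ whenever $t\in I$ and $t>n$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:random}}
\begin{proof}
Subtracting $\nu$ from the path does not change $d_I$. Hence $\Exp\psi_I^2\le\sigma^2n^{2H}$ and $\Exp W_j^2\le\rho_j^2/2$. From $\sqrt{\ln(\ee+s)}\le1+s/(2\ee)$ we get $\Exp[W_j\sqrt{\ln(\ee+W_j/\rho_j)}]\le\rho_j$, which proves the first claim. The second follows from $\sum_{I\in\Ical_j}n/\max I\le\frac12\ln(\ee T)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}
\begin{proof}
Let $\Gamma$ be the right-hand side of~(a). The \emph{linear instance} with slopes $(\lambda_t)$ has $\Xcal_t=\Bcal_G$, residual $x$, and reward $f_t(x)=\lambda_t^\top x$.

\emph{Lower bound.} Draw the slopes from a martingale. Since $\hat x_t$ is a function of $\lambda_1,\dots,\lambda_t$,
\begin{equation}\label{eq:mart}
\Exp\,\Pcal(\hat x)=\Exp[\lambda_T^\top\bar e-\Ecal(\bar e)].
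\end{equation}
This is at most $\Exp\,\Ecal^\star(\lambda_T)$. Every $y\in\Ycal$ is a feasible comparator, so $\Vcal(\Ycal)\ge\Gamma$.

\emph{Upper bound.} Consider a finitely supported distribution on pairs made of a convex instance and a comparator with $y\in\Ycal$. Let $\Fcal_t$ be generated by the first $t$ requests, and play the posterior mean $\hat x_t=\Exp[x_t\mid\Fcal_t]\in\Xcal_t$. By concavity, $\Exp f_t(\hat x_t)\ge\Exp f_t(x_t)$. Choose an $\Fcal_T$-measurable $\mu\in\partial\Ecal(\bar e)$ and set $\lambda_t=\Exp[\mu\mid\Fcal_t]$. This is a martingale in $\Lambda$ with $\lambda_T=\mu$. Since $e_t=\Exp[y_t\mid\Fcal_t]$, we have $\Exp\,\mu^\top e_t=\Exp\,\lambda_t^\top e_t=\Exp\,\lambda_t^\top y_t$. Therefore
\[
\Exp\,\Reg(x)\le\Exp[\Ecal(\bar e)-\Ecal(\bar y)]=\Exp\Big[\frac1T\sum_t\lambda_t^\top y_t-\Ecal^\star(\lambda_T)-\Ecal(\bar y)\Big]\le\Gamma .
\]
An algorithm assigns an action to each finite sequence of requests. The algorithms thus form a product of compact convex sets, which is compact by Tychonoff's theorem. On this product, the regret of each pair is convex and lower semicontinuous. For any finite family of pairs, the minimax theorem \citep{Sion} and the last display give an algorithm with regret at most $\Gamma$ on every pair of the family. The closed sets $\{\Reg\le\Gamma\}$ therefore have the finite intersection property. Hence a single algorithm has regret at most $\Gamma$ on all pairs, which proves~(a).

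\emph{Part (b).} Let $\xi_t(\lambda_1,\dots,\lambda_t)$ be the $t$-th action of this algorithm on a linear instance whose first slopes are $\lambda_1,\dots,\lambda_t$. Its guarantee, applied to the realized prices and to $y\in\Ycal$, reads
\[
\frac1T\sum_t\lambda_t^\top(y_t-\xi_t)+\Ecal(\bar\xi)-\Ecal(\bar y)\le\Gamma .
\]
On the actual instance, take $\mu\in\partial\Ecal(\bar e)$. The best-response property gives
\[
\Reg(x)\le\frac1T\sum_t\lambda_t^\top(y_t-e_t)+\Ecal(\bar e)-\Ecal(\bar y)
\le\Gamma+\frac1T\sum_t(\mu-\lambda_t)^\top(e_t-\xi_t).
\]
The last sum is the regret of projected gradient ascent with step $\eta=R/(2G\sqrt T)$ on vectors of norm at most $2G$. It is at most $R^2/(2\eta)+2\eta G^2T=2RG\sqrt T$ \citep{Zinkevich}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

The lower bounds use only the first one or two coordinates of $\Real^m$, and share two constructions.

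Given a real sequence $\lambda$ and amplitudes $v_j\ge0$, let $s_I\in\{\pm1\}$ be the sign of $d_I(\lambda)$, with $s_I=1$ at zero. The \emph{path aligned with $\lambda$} is $y=\sum_jy^j$, where $y^j$ equals $s_Iv_j$ on $I^-$ and $-s_Iv_j$ on $I^+$ for $I\in\Ical_j$. It satisfies
\begin{equation}\label{eq:aligned}
\bar y=0,\qquad|y_t|\le\sum_jv_j,\qquad\psi_I(y)=2^jv_j,\qquad\sum_t\lambda_ty_t=\sum_jv_j\sum_{I\in\Ical_j}|d_I(\lambda)| .
\end{equation}

Next, let $\epsilon_t$ be independent uniform signs, $\omega_t=\sum_{s\le t}\epsilon_s$, and $N=\lceil3\sqrt T\rceil\le4\sqrt T$. Let $p_t$ be the martingale $\omega_t/N$ stopped when it reaches $\pm1$. By Kolmogorov's inequality, it is stopped by round $T$ with probability at most $1/9$.

\begin{proof}[Proof of (a)]
We apply Theorem~\ref{thm:exact}(a), with $\Ecal^\star=0$ on $\Lambda=\Bcal_R$. For a martingale $\lambda$ in $\Bcal_R$ and $y\in\Ycal_\rho$,
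\[
\sum_t\lambda_t^\top y_t-T\Ecal(\bar y)\le\sum_t\lambda_t^\top(y_t-\bar y)
\le\sum_j\rho_j\Big(\sum_{I\in\Ical_j}4^{-j}\|d_I(\lambda)\|^2\Big)^{1/2}.
\]
By Lemma~\ref{lem:walk} and the orthogonality of martingale increments, each inner sum has expectation at most $\sum_{t\ge2}\Exp\|\lambda_t-\lambda_{t-1}\|^2\le R^2$. This proves the upper bound.

For the lower bound, let $\beta_j=\rho_j/(G\sqrt{2^{j-1}T})\le1$. We first find $0\le\beta_j'\le\beta_j$ with
\[
\sum_j\beta_j'\le1\qquad\text{and}\qquad\sum_j2^{j/2}\beta_j'\ge\frac15\sum_j2^{j/2}\beta_j .
\]
If $\sum_j\beta_j\le1$, keep all the $\beta_j$. Otherwise keep them from the top level downwards until their sum reaches $1$, which happens within some level $k$. The weighted sum kept is at least $2^{k/2}$, and the part discarded is at most $\sum_{j\le k}2^{j/2}\le4\cdot2^{k/2}$.

Let $\rho_j'=G\sqrt{2^{j-1}T}\beta_j'$. The path aligned with $p$, with $v_j=G\beta_j'$, has $W_j=\rho_j'$ and lies in $\Ycal_\rho$. By Lemma~\ref{lem:walk}, and the Cauchy--Schwarz inequality on the event that the walk is stopped,
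\[
\Exp|d_I(p)|\ge\frac1N\Big(\frac1{\sqrt2}-\frac13\Big)\big(\Exp\,d_I(\omega)^2\big)^{1/2}\ge\frac{n^{3/2}}{14\sqrt T}.
\]
Level $j$ thus contributes to $\Exp\sum_tp_ty_t$ at least
\[
\frac T{2n}\cdot\rho_j'\sqrt{\frac2{nT}}\cdot\frac{n^{3/2}}{14\sqrt T}\ge\frac{\rho_j'}{20}.
\]
Taking $\lambda_t=Rp_t$ in Theorem~\ref{thm:exact}(a) concludes.
\end{proof}

\begin{proof}[Proof of (b)]
The upper bounds follow from Theorem~\ref{thm:main}(a) with $\rho_j=G\sqrt T\,2^{j(H-1/2)}$. In the lower bounds, all rewards are zero and the action is the residual. Any feasible path with sum zero is then an offline optimum.

Let $H>1/2$ and $v=G(T/2)^{H-1}$. Offer $[-v,v]$ during the first half of the rounds. During the second half, offer either always $\{v\}$ or always $\{-v\}$. Both instances have an optimum in $\Dcal_H$, and the regret is at least $Rv/2$ on one of them.

Now let $H=1/2$. Put $K=\lfloor J/4\rfloor$, $P=2^K$, $g=G/9$ and $\delta=gK/(15\sqrt T)$. In round $t$ offer
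\[
\Xcal_t=\{(x,x')\in\Bcal_G:\ p_tx+x'\ge\delta\}.
\]

\emph{An optimum in $\Dcal_{1/2}$.} Let $y$ be aligned with $\omega$, with $v_j=g2^{-j/2}$ for $j<K$ and $v_j=0$ otherwise. Then $|y_t|\le4g$. Let $\bar s=\frac1T\sum_tp_ty_t$ and $Y_t=(y_t,\ \bar s-p_ty_t)$. The path $Y$ has sum zero and lies in $\Bcal_G^T$. It is feasible if $\bar s\ge\delta$.

Let $t(j)$ be the first round of the interval of $\Ical_j$ that contains $t$. If the walk is not stopped, then $p_ty_t=\tilde y_t+r_t$, where
\[
\tilde y_t=\sum_{j<K}p_{t(j)}\,y_t^j,\qquad r_t=\frac1N\sum_{j<K}(\omega_t-\omega_{t(j)})\,y_t^j .
\]
Both $\psi_I(y)$ and $\psi_I(\tilde y)$ are at most $g\sqrt n$ when $|I|=2n$. We study $r$ without conditioning on stopping. Its restrictions to consecutive blocks of $P$ rounds are i.i.d., and $\sum|r_t|\le4gP^2/N\le2g$ on each block. So $\psi_I(r)\le g$ if $|I|\le P$. If $|I|>P$, then $d_I(r)$ is a sum of $n/P$ independent symmetric variables bounded by $4g$, and Hoeffding's inequality gives $\Pr[\psi_I(r)>g\sqrt n]\le2\ee^{-P/8}$. There are fewer than $T$ intervals and $P\ge T^{1/4}/2$, so all these bounds hold together with probability $1-o(1)$.

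Moreover, $\sum_tr_t=\frac1N\sum_t\omega_ty_t$. By~(\ref{eq:aligned}) and Lemma~\ref{lem:walk}, its mean is at least $gK\sqrt T/14$. Its variance is at most $4g^2T/P$. It therefore exceeds $T\delta$ with probability $1-o(1)$. For large $T$, we conclude that $Y$ is an offline optimum in $\Dcal_{1/2}$ on an event $\Omega$ of probability at least $3/4$.

\emph{The regret.} Suppose that an algorithm has regret at most $RC/T$ against every offline optimum in $\Dcal_{1/2}$. Let $(X_t,X_t')=\sum_{s\le t}e_s$. Fix an outcome in $\Omega$ and a round $t$, and replace $\Xcal_s$ by $\{Y_s\}$ for all $s>t$. The path $Y$ remains optimal, and the first $t$ actions of the algorithm are unchanged. Hence $\|\sum_{s\le t}(e_s-Y_s)\|\le C$.

The partial sums of $y$ are bounded by $4gP$. So on $\Omega$ we have $|X_t|\le C'\defin C+4gP$ for all $t$, as well as $|X_T|,|X_T'|\le C$. Summing the constraints by parts gives, on $\Omega$,
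\[
T\delta\le p_TX_T+X_T'-\sum_{t<T}X_t(p_{t+1}-p_t)\le2C+|Z|,
\]
where $Z=\sum_{t<T}X_t\mathbf 1\{|X_t|\le C'\}(p_{t+1}-p_t)$. This martingale transform has $\Exp Z^2\le C'^2/9$, so $|Z|\le C'$ with probability at least $8/9$. Some outcome of $\Omega$ satisfies this inequality. Thus $gK\sqrt T/15\le3C+4gP$, and $C$ is at least of order $G\sqrt T\log T$.
\end{proof}

\begin{proof}[Proof of (c)]
The upper bound follows from Theorem~\ref{thm:main}(b), as in Corollary~\ref{cor:random}. For the lower bound, let $K=\lceil2J/3\rceil$, $t_0=2^K$ and $\tau=LGJ/500$. Use the linear instance with slopes $\lambda_t=\tau\sum_{t_0<s\le t}\epsilon_s/s$, whose average we denote by $\bar\lambda$. Identity~(\ref{eq:mart}) holds for any martingale, and gives $\Exp\,\Pcal(\hat x)\le\Exp\lambda_T^2/(2L)$.

The comparator is $w+y_t$. Here $w$ is the projection of $\bar\lambda/L$ on $[-G/2,G/2]$, and $y$ is aligned with $\lambda$, with $v_j=G2^{-j/2}/7$. Since $\sum_jv_j\le G/2$, this path lies in $\Dcal_{1/2}$. Its constant part earns
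\[
\bar\lambda w-\frac L2w^2=\frac{\bar\lambda^2-(|\bar\lambda|-LG/2)_+^2}{2L}\ge\frac{\bar\lambda^2}{2L}-\frac{\bar\lambda^4}{8L^3G^2}.
\]
From $\bar\lambda=\tau\sum_{s>t_0}(1-\frac{s-1}T)\epsilon_s/s$ we get $\Exp[\lambda_T^2-\bar\lambda^2]\le2\tau^2J/T$ and $\Exp\bar\lambda^4\le3\tau^4/t_0^2$.

For $I\in\Ical_j$ contained in $(t_0,T]$, Lemma~\ref{lem:walk} gives $v_j\Exp|d_I(\lambda)|\ge\frac{G\tau}{25}|I|/\max I$. For each $j<K$ and each $k\in\{K,\dots,J-1\}$, the intervals of $\Ical_j$ tile $(2^k,2^{k+1}]$, and their ratios $|I|/\max I$ sum to at least $1/2$. Altogether,
\[
T\,\Exp\,\Reg\ge\frac{G\tau K(J-K)}{50}-\frac{\tau^2J}L-\frac{3T\tau^4}{8L^3G^2t_0^2}.
\]
For large $J$ we have $K(J-K)\ge J^2/5$, so the first two terms total at least $LG^2J^3/500^2$. The last term is $o(LG^2)$, because $t_0^2\ge T^{4/3}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:plain}}
\begin{proof}
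We make the price swing back and forth while the cumulative residual is pushed slowly outwards. All rewards are zero and the action is the residual. Let $P$ be the power of two in $[T^{2/3},2T^{2/3})$, $\theta_t=2\pi(t-1)/P$ and $\delta=G/(30\sqrt P)$. The comparator is
\[
y_t=2\delta\,(\cos2\theta_t,\ 2\sin\theta_t).
\]
It sums to zero over each period, so it is optimal if it is feasible. Its sum over an interval $B$ has norm at most $5\delta\min\{|B|,P\}\le G\sqrt{|B|}$, so $y\in\Dcal_{1/2}$.

Let $w_t$ be the unit vector along $(1,\sin\theta_t)$, except that $w_2=(1,0)$. Since $\cos2\theta+2\sin^2\theta=1$, we have $w_t^\top y_t>\delta$ for all $t$ when $T$ is large. The signed angle $\phi_t$ from $w_t$ to $w_{t+1}$ satisfies $|\phi_t|\le4\pi/P$. Let $w_t^\perp$ be $w_t$ rotated by $\pi/2$.

In round $1$ offer $\{y_1\}$, so that $Q_2$ is a positive multiple of $w_2$. In round $t\ge2$, suppose that $Q_t$ is a positive multiple of $w_t$. Offer the segment between $y_t$ and
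\[
e_t=\delta w_t+(\|Q_t\|+\delta)\tan(\phi_t)\,w_t^\perp .
\]
As $w_t^\top e_t=\delta<w_t^\top y_t$, this endpoint is the unique best response. Then
\[
Q_t+e_t=\frac{\|Q_t\|+\delta}{\cos\phi_t}\,w_{t+1},
\]
which continues the induction. Since $T/P^2\to0$, for large $T$ we have $\|Q_t\|+\delta\le(T+1)\delta/\cos^T(4\pi/P)\le2T\delta$. Hence $\|e_t\|\le30\delta T/P\le G$, and \textbf{(A2)} holds.

Finally, $\sum_te_t=Q_{T+1}+\sum_t(1-\zeta_t)(Q_t+e_t)$. Each vector on the right is a nonnegative multiple of some $w_s$, whose first coordinate is at least $1/\sqrt2$. Their lengths add up to $\sum_t(\|Q_t+e_t\|-\|Q_t\|)\ge T\delta$. The regret is therefore $R\|\bar e\|\ge R\delta/\sqrt2\ge RG\,T^{-1/3}/60$.
\end{proof}

\section{Appendix: Technical lemmas}
\renewcommand{\thelemma}{\Alph{lemma}}
\setcounter{lemma}{0}

\begin{lemma}\label{lem:hardy}
At every level and for every $\mu$, we have $\sum_{t=1}^T\|a_t-\mu\|^2\le6\sum_{t=1}^T\|\lambda_t-\mu\|^2$.
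\end{lemma}
\begin{proof}
Write $\alpha_t=\|a_t-\mu\|^2$ and $\ell_t=\|\lambda_t-\mu\|^2$, so that $\alpha_1=\ell_1$. For $t\le n$, the vector $a_{t+1}$ is the mean of $\lambda_1,\dots,\lambda_t$. Hardy's inequality gives $\sum_{t=2}^n\alpha_t\le4\sum_t\ell_t$, and convexity gives $n\alpha_{n+1}\le\sum_{t\le n}\ell_t$. For $t>n$, convexity gives $\alpha_{t+1}\le(1-1/n)\alpha_t+\ell_t/n$. Summing, $\sum_{t>n}\alpha_t\le n\alpha_{n+1}+\sum_{t>n}\ell_t\le\sum_t\ell_t$.
\end{proof}

\begin{lemma}\label{lem:walk}
Let $|I|=2n$. For any sequence $\lambda$, the vector $-d_I(\lambda)$ is the sum of the $2n-1$ increments of $\lambda$ inside $I$, with weights $1,2,\dots,n,\dots,2,1$. If these increments are $\tau_s\epsilon_s$, with deterministic $\tau_s\ge\tau_{\min}\ge0$ and independent uniform signs $\epsilon_s$, then
\[
\Exp\,d_I(\lambda)^2\ge\tfrac23\tau_{\min}^2n^3,\qquad\Exp|d_I(\lambda)|\ge\big(\tfrac12\Exp\,d_I(\lambda)^2\big)^{1/2}.
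\]
\end{lemma}
\begin{proof}
The first claim is summation by parts. The squared weights sum to $(2n^3+n)/3$. The last inequality is Khintchine's inequality with the constant of \citet{Szarek}.
\end{proof}

\end{document}
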